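# Global Fitting of Bézier Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a Bézier distribution to data is a nonconvex problem. Current methods either search locally or obtain a convex program by fixing the $x$-coordinates of the control points at sample quantiles, and neither approach has a global guarantee. This paper gives two deterministic algorithms whose mean squared error is at most $\varepsilon$ above that of the best Bézier distribution of degree $n$. Both apply to every rational sample, with or without the monotonicity restriction on the control points. The first runs in polynomial time and raises the degree by a factor polylogarithmic in $n/(\varepsilon\gamma)$, where $\gamma$ is the smallest normalized gap between distinct observations. Hence, at this cost in degree, fixing suitably chosen $x$-coordinates loses at most $\varepsilon$, whereas the quantile rule can need a degree that grows as a power of the sample size. The second algorithm keeps the degree at $n$. Its running time is $2^{O(\ln^3(n/\varepsilon))}$ times a polynomial in the input length, however the data are clustered. Both results extend to the likelihood of binned data and to the product of spacings, with running times that then depend on $\gamma$.

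## 1. Introduction

Simulation inputs are often multimodal or sharply concentrated, and classical families with a few parameters describe such inputs poorly. Wagner and Wilson (1993) proposed to draw the cumulative distribution function (cdf) as a Bézier curve. Because both coordinates of the curve are polynomials in a parameter, the curve can slow down where the data need detail. The same feature makes estimation difficult: the cdf involves the inverse of an unknown polynomial, and the fitting problem is nonconvex.

Wagner and Wilson used a derivative-free local search. Leiva, Medaglia and Zuluaga (2026) obtained much faster methods through two restrictions. They require the control points to be monotone, and they fix the $x$-coordinates at sample quantiles. They prove that the first restriction is asymptotically lossless. The second, which is the one that makes the problem convex, has no guarantee. A nonlinear solver that moves both coordinates gave them better fits, but failed on about a fifth of their real instances. They point to the need for a principled choice of the $x$-coordinates and leave joint optimization to future work. The standard methods for fitting parametric curves in geometric design are also local (Borges and Pastva 2002, Wang et al. 2006). Global methods exist for splines (Bellman 1961, Mohr et al. 2023), but they rely on the curve having separate pieces, and general algorithms from real algebraic geometry are exponential in the number of variables (Basu et al. 2006). We know of no earlier method for Bézier distributions that has a global guarantee and is subexponential in the degree.

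In this paper we give two such methods. Theorem 1 chooses $x$-coordinates in polynomial time so that the convex program, at a polylogarithmically larger degree, comes within $\varepsilon$ of the global optimum of degree $n$. The degree bound involves the logarithm of the smallest gap in the data. Theorem 2 reaches the same accuracy at degree $n$ itself, in quasi-polynomial time, with no condition on the gaps. Both cover the original semi-infinite problem as well as its monotone restriction, and both reduce fitting to a shortest path problem. These are complexity results: the constants are large, and we report no experiments.

Several tools are borrowed. For Theorem 1, we combine segmentation with local convex fits, as in Bellman (1961) and Chan et al. (2014). Slowing a polynomial parametrization at singular points is the idea behind parametric approximation (Sendov 1971; see also Popov 1976), and the scale $n^{-1/2}$ for nonnegative Bernstein coefficients goes back to Lorentz (1963). For Theorem 2, we compress long-range effects as in the fast multipole method (Greengard and Rokhlin 1987) and optimize over the compressed states, in the spirit of Arora (1998) and Bienstock and Muñoz (2018). We also deform polynomials quasiconformally, a standard operation in complex dynamics (Branner and Fagella 2014).

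The rest of the paper is organized in four sections. Section 2 fixes notation. Section 3 states the main theorems and develops the two algorithms. Section 4 treats likelihood criteria, and Section 5 lists open questions. The longer proofs are in Appendix A.

## 2. Bézier distribution

Let $B_{n,i}(t)=\binom ni t^i(1-t)^{n-i}$. Control points $(x_i,z_i)$, $i=0,\dots,n$, define the polynomials
$$P(t)=\sum_{i=0}^n x_iB_{n,i}(t),\qquad Q(t)=\sum_{i=0}^n z_iB_{n,i}(t).$$
We normalize the support to $[0,1]$ and treat two cases together.

- In the **general case**, $\mathcal M_n$ is the set of polynomials of degree at most $n$ that are nondecreasing on $[0,1]$ and fix $0$ and $1$.
- In the **restricted case**, $\mathcal M_n$ contains only those whose Bernstein coefficients of degree $n$ are nondecreasing.

In both cases $\mathcal M_n$ is convex, $\mathcal M_n\subseteq\mathcal M_{n+1}$, and every element is strictly increasing. A pair $(P,Q)\in\mathcal M_n^2$ defines the Bézier cdf $G=Q\circ P^{-1}$.

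In the restricted case $\mathcal M_n^2$ is the set $\mathcal C_n$ of Leiva et al. (2026). Their set $\mathcal S_n$ consists of the pairs of the general case with $P'>0$ on $(0,1)$. Our algorithms compete with all of $\mathcal M_n^2$, and their outputs satisfy this strict inequality.

We use two sets of classical estimates (Borwein and Erdélyi 1995, Chapter 5). Write $\|\cdot\|_I$ for the supremum norm on an interval $I$. For a complex polynomial $R$ of degree at most $n$,
$$\|R'\|_I\le \frac{2n^2}{|I|}\|R\|_I,\qquad \|R\|_I\le\frac{8n^2}{|I|}\int_I|R|. \tag{1}$$
The first bound is Markov's inequality. It implies the second, because $|R|\ge\|R\|_I/2$ on a subinterval of length $|I|/(4n^2)$. Chebyshev's growth inequality and Markov's inequality also give
$$(|I|/4)^n\le |P(I)|\le n^2|I|\qquad\text{for }P\in\mathcal M_n,\ I\subseteq[0,1]. \tag{2}$$
All constants implicit in $O(\cdot)$ are absolute.

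## 3. Minimum error estimation

Consider a rational sample $X_{(1)}\le\dots\le X_{(m)}$ with at least two distinct values, rescaled so that $X_{(1)}=0$ and $X_{(m)}=1$. Let $b$ be its encoding length and $F_m$ its empirical cdf. Denote the distinct values by $0=\xi_0<\dots<\xi_M=1$, and put $\gamma_j=\xi_j-\xi_{j-1}$ and $\gamma=\min_j\gamma_j$. The fitting problem is
$$\mathrm{OPT}_n=\inf_{(P,Q)\in\mathcal M_n^2}\mathrm{MSE}(Q\circ P^{-1}),\qquad \mathrm{MSE}(G)=\frac1m\sum_{j=1}^m\bigl(F_m(X_{(j)})-G(X_{(j)})\bigr)^2. \tag{3}$$
The two cases correspond to problems (4) and (9) of Leiva et al. (2026). For fixed $P$ the problem is convex in $Q$. For functions with values in $[0,1]$,
$$|\mathrm{MSE}(G)-\mathrm{MSE}(\tilde G)|\le 2\max_j|G(\xi_j)-\tilde G(\xi_j)|. \tag{4}$$

### 3.1. Global guarantees

Throughout, $n\ge2$, $\varepsilon\in(0,1/2]$, and $L=\ln\bigl(n/(\varepsilon\gamma)\bigr)$. Decreasing $\varepsilon$ if necessary, we assume that $1/\varepsilon$ is an integer. Running times count bit operations.

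**Theorem 1.** *In either case, a deterministic algorithm with running time polynomial in $b$, $n$ and $1/\varepsilon$ returns rational control points of a pair $(P,Q)\in\mathcal M_N^2$, with $P'>0$ on $(0,1)$, such that*
$$\mathrm{MSE}(Q\circ P^{-1})\le\mathrm{OPT}_n+\varepsilon.$$
*The degree is $N=O((n+L)L^3)$ in the general case and $N=O((n+L)L^5)$ in the restricted case.*

In particular, the convex program of degree $N$ obtained by fixing this $P$ has optimal value at most $\mathrm{OPT}_n+\varepsilon$. The next theorem needs no additional control points.

**Theorem 2.** *In either case, a deterministic algorithm with running time $b^{O(1)}2^{O(\ln^3(n/\varepsilon))}$ returns rational control points of a pair $(P,Q)\in\mathcal M_n^2$, with $P'>0$ on $(0,1)$, such that*
$$\mathrm{MSE}(Q\circ P^{-1})\le\mathrm{OPT}_n+\varepsilon.$$

**Corollary 1.** *Run with accuracy $\varepsilon/m^3$, both algorithms return a fit with error at most $(1+\varepsilon)\mathrm{OPT}_n$. In particular, problem (3) can be approximated within a factor $1+\varepsilon$, at degree $n$, in time $b^{O(1)}2^{O(\ln^3(nm/\varepsilon))}$.*

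*Proof.* Every feasible cdf vanishes at $X_{(1)}$, while $F_m(X_{(1)})\ge1/m$. Hence $\mathrm{OPT}_n\ge m^{-3}$. ∎

Example 1 shows that the quantile rule has no comparable guarantee.

**Example 1.** Consider the restricted case with $X_{(j)}=u_j^2$, where $u_j=(j-1)/(m-1)$. The pair $(t^2,t)$ shows that $\mathrm{OPT}_2\le m^{-2}$. Now fix the $x$-coordinates of a curve of degree $N$ at the sample quantiles, and suppose that $m>16N^2$. Then $x_1\ge(2N)^{-2}$. Every $Q\in\mathcal M_N$ satisfies $x_1Q\le x_1(1-B_{N,0})\le P$, so $G(x)\le4N^2x$. Each observation with $u_j\le1/(8N^2)$ therefore has a residual of at least $u_j/2$, and the error is $\Omega(N^{-6})$. To come within a constant factor of $\mathrm{OPT}_2$, the quantile rule needs degree $\Omega(m^{1/3})$. Theorem 1 achieves this with degree $O(\ln^6m)$.

### 3.2. Choosing the $x$-coordinates in polynomial time

We place a tractable family between the Bézier cdfs of degree $n$ and those of degree $N$. Let $d=\lceil L\rceil$. A *segmented cdf* is a continuous piecewise polynomial $S$ with $S(0)=0$ and $S(1)=1$ such that:

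- its knots are observations;
- on each piece, rescaled to $[0,1]$, it has degree at most $d$ and nondecreasing Bernstein coefficients of degree $d$.

Put $u=\min(1,L/n)$ in the general case and $u=\min(1,\sqrt{L/n})$ in the restricted case.

**Proposition 1.** *For every $(P,Q)\in\mathcal M_n^2$ there is a segmented cdf $S$ with $O(L^2/u)$ pieces such that $|S(\xi_j)-Q(P^{-1}(\xi_j))|\le\varepsilon$ for all $j$.*

*Proof.* See Appendix A.

**Proposition 2.** *From a rational segmented cdf $S$ with $\kappa$ pieces one can compute, in polynomial time, a rational pair $(P,Q)\in\mathcal M_N^2$ with $P'>0$ on $(0,1)$ and $\|Q\circ P^{-1}-S\|_{[0,1]}\le\varepsilon$. Here $N=O(\kappa L^2)$ in the general case and $N=O(\kappa^2L^2)$ in the restricted case.*

*Proof.* See Appendix A.

In the restricted case the resulting rule is simple: the $x$-coordinates are the knots of $S$, each repeated many times, followed by degree elevation. Algorithm 1 selects the knots.

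> **Algorithm 1: Knot selection**
>
> 1. Create a node $(\xi_j,z)$ for each $j$ and each $z\in\varepsilon\mathbb Z\cap[0,1]$.
> 2. For $j<j'$ and $z\le z'$, join $(\xi_j,z)$ to $(\xi_{j'},z')$. The cost is the least contribution to the MSE of the observations in $(\xi_j,\xi_{j'}]$, over all single pieces with these end values.
> 3. Find a shortest path from $(0,0)$ to $(1,1)$ whose number of arcs is at most the bound in Proposition 1.
> 4. Apply Proposition 2 to the segmented cdf that this path defines.

*Proof of Theorem 1.* Each arc cost is the value of a convex quadratic program, which can be solved in polynomial time (Kozlov et al. 1980). Step 3 is a standard dynamic program. Since $\ln(1/\gamma)=O(b)$, the whole algorithm is polynomial.

Take any pair in $\mathcal M_n^2$ and its segmented cdf from Proposition 1. Round the knot values down to multiples of $\varepsilon$, and rescale each piece affinely to match them. This preserves the order of the coefficients and moves the function by at most $\varepsilon$. By (4), Step 3 finds a segmented cdf with error at most $\mathrm{OPT}_n+4\varepsilon$. Step 4 adds at most $2\varepsilon$. Substituting $\kappa=O(L^2/u)$ in Proposition 2 gives the degree bounds. Finally, replace $\varepsilon$ by $\varepsilon/6$. ∎

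### 3.3. Stability under changes of the gaps

Keeping the degree at $n$ raises a new difficulty. By (2), $P$ can be exponentially flat, so a very small error in $P$ can change $Q\circ P^{-1}$ by a constant. Lemma 1 shows that it suffices to know the increments of $P$ to modest relative accuracy. The remaining error can be removed within $\mathcal M_n$.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property in both cases. Let $P\in\mathcal M_n$, let $0<\lambda\le1$, and let $\psi$ be an increasing piecewise linear bijection of $[0,1]$ with slopes in $[e^{-\lambda},e^{\lambda}]$. Then some $\tilde P\in\mathcal M_n$ satisfies*
$$|\tilde P^{-1}(\psi(x))-P^{-1}(x)|\le C_0\lambda\qquad\text{for all }x\in[0,1].$$

*Proof.* See Appendix A.

The bound depends on neither the degree nor the breakpoints of $\psi$.

### 3.4. A shortest path formulation at degree $n$

For nonnegative numbers or vectors, write $f\approx_\eta g$ if $e^{-\eta}g\le f\le e^\eta g$. Let $\mathcal K$ be the set of positive multiples of derivatives of elements of $\mathcal M_n$. Divide $[0,1]$ into cells $I_k=[(k-1)/K,k/K]$, and put $a_k(p)=\int_{I_k}p$.

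Every coefficient of $p$ affects every cell. Nevertheless, the possible sequences $(a_k(p))$ can be generated from left to right with little memory. Below, a path always runs from the source of a graph to its sink.

**Proposition 3.** *Let $K\ge2$ and $\eta\in(0,1/2]$. In time $2^{O(\ln^3(nK/\eta))}$ one can construct a directed graph with $K$ layers of arcs, each arc carrying a positive rational label, such that:*

*(a) for every $P\in\mathcal M_n$, some path has labels $\alpha_k\approx_\eta a_k(P')$, $k=1,\dots,K$;*

*(b) from every path, with labels $\alpha_k$, one can compute a rational $p\in\mathcal K$ with $\alpha_k\approx_\eta a_k(p)$, $k=1,\dots,K$.*

*Proof.* See Appendix A.

We run two copies of this graph together, one for $P$ and one for $Q$, and record the current position $(y,z)$ on the curve. Set
$$K=\lceil17n^2/\varepsilon\rceil,\qquad \eta=1/(C_1K^2),\qquad \sigma=(4K)^{-n},$$
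where $C_1$ is a sufficiently large absolute integer. Let $Y$ consist of the observations and of those points $\xi_j\pm\sigma\eta(1+\eta)^a$, $a=0,1,\dots$, that lie in $[0,1]$. Its size is $M(n/\varepsilon)^{O(1)}$.

A node of the *fitting graph* consists of two nodes from the same layer of the graph in Proposition 3, a point $y\in Y$, and a value $z\in K^{-2}\mathbb Z\cap[0,1]$. The source has $y=z=0$ and the sink has $y=z=1$. An arc follows one arc in each copy, with labels $\alpha$ and $\alpha'$. It moves $(y,z)$ to $(y',z')$, where $y<1$, $y\le y'$ and $z\le z'$, subject to
$$|z'-z-\alpha'|\le3/K^2, \tag{5}$$
$$|y'-y-\alpha|\le\begin{cases}4\eta\alpha&\text{if }y<\xi_j\le y'\text{ for some }j,\\ 4\eta\gamma_j&\text{if }\xi_{j-1}\le y\le y'<\xi_j.\end{cases} \tag{6}$$
The arc *predicts* the value $g_j=z'$ for each $j$ with $y<\xi_j\le y'$. With $g_0=0$, every path predicts a nondecreasing sequence $g_0,\dots,g_M$.

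**Proposition 4.** *(a) For every $(P,Q)\in\mathcal M_n^2$, some path of the fitting graph satisfies*
$$|g_j-Q(P^{-1}(\xi_j))|\le\varepsilon,\qquad j=0,\dots,M. \tag{7}$$
*(b) From every path one can compute, in time polynomial in $b$, $n$ and $1/\varepsilon$, a rational pair $(P,Q)\in\mathcal M_n^2$ that has $P'>0$ on $(0,1)$ and satisfies (7).*

*Proof.* See Appendix A.

> **Algorithm 2: Global fit at degree $n$**
>
> 1. Construct the fitting graph.
> 2. Charge each arc the terms of the MSE for the values that it predicts.
> 3. Find a shortest path and apply Proposition 4(b).

*Proof of Theorem 2.* The fitting graph is acyclic, and can be built and searched in time $b^{O(1)}2^{O(\ln^3(n/\varepsilon))}$. By Proposition 4(a) and (4), the sequence predicted by a shortest path has error at most $\mathrm{OPT}_n+2\varepsilon$. By Proposition 4(b), the returned pair has error at most $\mathrm{OPT}_n+4\varepsilon$. Replace $\varepsilon$ by $\varepsilon/4$. ∎

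## 4. Maximum likelihood estimation

When the $x$-coordinates are free, the ordinary likelihood has no maximum. Take $P=\delta t+(1-\delta)t^2$ and $Q=t$ with $0<\delta<1$. This pair is feasible in both cases for every $n\ge2$. Its density is at least $1/2$ on $[0,1]$ and equals $1/\delta$ at $X_{(1)}$, so the likelihood diverges as $\delta\to0$.

The usual remedy replaces densities by probabilities of intervals. For rational weights $w_j\ge0$ that sum to one, and whose encoding we include in $b$, let
$$\mathcal L(G)=-\sum_{j=1}^Mw_j\ln\bigl(G(\xi_j)-G(\xi_{j-1})\bigr).$$
Equal weights give the product of spacings (Cheng and Amin 1983, Ranneby 1984). If the $\xi_j$ are bin edges and the $w_j$ are bin frequencies, $\mathcal L$ is the normalized negative log-likelihood of the binned sample.

**Corollary 2.** *Theorems 1 and 2 hold with $\mathcal L$ in place of the MSE and with the same degree bounds. The running times become, respectively, polynomial in $b$, $n$ and $1/(\varepsilon\gamma)$, and $b^{O(1)}2^{O(L^3)}$.*

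*Proof.* Let $\mathcal L_\varepsilon(G)=\mathcal L((1-\varepsilon)G+\varepsilon\,\mathrm{id})$. Then $\mathcal L_\varepsilon\le\mathcal L+2\varepsilon$. On nondecreasing sequences, $\mathcal L_\varepsilon$ satisfies (4) with constant $2/(\varepsilon\gamma)$. Run either algorithm on $\mathcal L_\varepsilon$ with accuracy $\varepsilon^2\gamma$. This changes $L$ by at most a constant factor.

In Algorithm 1 each gap lies in one piece. The arc costs are therefore values of convex programs with Lipschitz objectives, which the ellipsoid method computes to the required accuracy. In Algorithm 2, store the last predicted value in each node, so that the cost is again a sum over arcs.

In both algorithms we obtain a pair with $\mathcal L_\varepsilon\le\inf\mathcal L+O(\varepsilon)$. Return $(P,(1-\varepsilon)Q+\varepsilon P)$, whose cdf is $(1-\varepsilon)G+\varepsilon\,\mathrm{id}$, and rescale $\varepsilon$. ∎

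## 5. Concluding remarks

The nonconvexity of Bézier fitting does not force an exponential search. The global optimum of degree $n$ can be matched to within $\varepsilon$ in quasi-polynomial time at the same degree. It can be matched in polynomial time if the degree may grow by a factor polylogarithmic in $n/(\varepsilon\gamma)$. The latter result justifies the strategy of fixing the $x$-coordinates, and Example 1 shows that their choice matters.

Three questions remain open. We do not know whether problem (3) has a polynomial-time approximation scheme at degree exactly $n$, and we prove no hardness result for it. We also do not know how far the powers of $L$ in Theorem 1 can be reduced. Finally, the subproblems of Algorithm 1 are small monotone least squares problems of the kind that Leiva et al. (2026) solve in milliseconds, so it would be useful to test its knots at moderate degrees.

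## Appendix A. Proofs

### Proof of Proposition 1

We use Landau's lemma (Titchmarsh 1986, §3.9, Lemma α). Suppose that $f$ is holomorphic and $|f/f(s_0)|<e^{A}$ on $|s-s_0|\le R$, where $A>1$. Then
$$\Bigl|\frac{f'(s)}{f(s)}-\sum_r\frac1{s-r}\Bigr|=O(A/R)\qquad\text{for }|s-s_0|\le R/4,$$
where $r$ runs over the zeros of $f$ with $|r-s_0|\le R/2$. By Jensen's formula there are $O(A)$ such zeros.

**Step 1: windows.** Put $t=\sin^2(\theta/2)$, $x(\theta)=P(t)$ and $z(\theta)=Q(t)$. These are trigonometric polynomials of degree at most $n$, bounded by $1$ on $\mathbb R$ and increasing on $[0,\pi]$. Bernstein's inequalities give $|z'|\le n$ on $\mathbb R$ and $|x|,|z|\le e^{n|\operatorname{Im}\theta|}$ on $\mathbb C$. In the restricted case the coefficients lie in $[0,1]$, so we have the stronger bound
$$|x|,|z|\le(|t|+|1-t|)^n=\cosh^n(\operatorname{Im}\theta)\le e^{n(\operatorname{Im}\theta)^2/2}.$$
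Thus in both cases $|x|,|z|\le e^L$ for $|\operatorname{Im}\theta|\le u$. Since $u\ge1/n$, Cauchy's estimate gives $|x'|,|z'|\le e^{2L}$ for $|\operatorname{Im}\theta|\le u/2$.

Divide $[0,\pi]$ into $O(1/u)$ windows of length at most $u/16$. Call an interval $J$ *negligible* if $|x(J)|<\gamma$ or $|z(J)|\le\varepsilon$. If a window $W$ is not negligible, each of $x'$ and $z'$ is at least $e^{-L}$ somewhere in $W$. Apply Landau's lemma at those points with $R=u/2$. We obtain an absolute constant $C\ge1$ and a multiset $Z$ of $O(L)$ complex numbers such that
$$\Bigl|\frac{x''}{x'}\Bigr|+\Bigl|\frac{z''}{z'}\Bigr|\le\frac{CL}{u}+\sum_{r\in Z}\frac1{|\theta-r|} \tag{8}$$
for all complex $\theta$ within distance $u/16$ of $W$.

**Step 2: subdivision.** For such a window, let $\delta=\varepsilon/n$ and
$$\omega(\theta)=\frac{CL}u+\sum_{r\in Z}\frac1{|\theta-r|+\delta}.$$
Subdivide $W$ from left to right. At the current point $\theta_0$, set $\rho=1/(400\,\omega(\theta_0))$ and take the next interval to be $J=[\theta_0,\theta_0+\rho/10]\cap W$. We have $\omega\ge\omega(\theta_0)/2$ on $J$, so every interval but the last has $\int_J\omega\ge1/8000$. As $\int_W\omega=O(L^2)$, the window yields $O(L^2)$ intervals.

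If some $r\in Z$ is within $\delta$ of $\theta_0$, then $|J|\le\delta$ and $J$ is negligible. Otherwise $|\theta-r|\ge(|\theta_0-r|+\delta)/4$ for all $r\in Z$ and $|\theta-\theta_0|\le\rho$. The left side of (8) is then at most $1/(100\rho)$ on this disc, and we call $J$ *regular*. Altogether, $[0,\pi]$ is divided into $O(L^2/u)$ intervals, each negligible or regular.

**Step 3: regular intervals.** Let $J$ be regular. On its disc, the functions $x'$ and $z'/x'$ differ from their values at $\theta_0$ by a relative error of at most $e^{1/100}-1<1/50$. Hence $x$ is injective on the disc. By Rouché's theorem, its image contains the disc of radius $0.9\rho x'(\theta_0)$ about $x(\theta_0)$. There $G=z\circ x^{-1}$ is holomorphic and $|G'/c-1|\le1/50$, where $c=z'(\theta_0)/x'(\theta_0)>0$.

Take any $[y,y+h]\subseteq x(J)$. Since $|x(J)|\le0.11\rho x'(\theta_0)$, the function
$$\phi(s)=G'(y+hs)/c=\sum_{i\ge0}\phi_is^i$$
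satisfies $|\phi-1|\le1/50$ for $|s|\le4$. Therefore $|\phi_0-1|\le1/50$ and $|\phi_i|\le4^{-i}/50$ for $i\ge1$.

The Bernstein coefficients of a monomial lie in $[0,1]$. The Taylor polynomial of $\phi$ of degree $d-1$ thus has Bernstein coefficients greater than $0.9$, and it is within $4^{-d}/30$ of $\phi$ on $[0,1]$. Integrate it, and rescale the result to match $G$ at $y$ and $y+h$. This gives a piece with increasing Bernstein coefficients that is within $4^{-d}\le\varepsilon$ of $G$.

**Step 4: knots.** From each $x(J)$ that contains observations, take the smallest and the largest as knots. If two consecutive knots have no observation strictly between them, use the chord of $G$. Otherwise both knots lie in one set $x(J)$, and $|x(J)|\ge\gamma$. If $J$ is negligible, then $|z(J)|\le\varepsilon$ and the chord again suffices. If $J$ is regular, use Step 3. All pieces agree with $G$ at the knots, so they form a segmented cdf. ∎

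### Proof of Proposition 2

Let $\delta=\varepsilon\gamma/(2d)$. Since $\kappa\le1/\gamma$, we have $\ln(\kappa/\delta)=O(L)$. We first construct $\Theta_1,\dots,\Theta_\kappa\in\mathcal M_{N_0}$, with positive derivatives on $(0,1)$, such that
$$\Theta_i(t)\le\delta\ \text{ for }t\le\tfrac{i-1}\kappa,\qquad \Theta_i(t)\ge1-\delta\ \text{ for }t\ge\tfrac i\kappa. \tag{9}$$
Put $c_i=(i-\frac12)/\kappa$ and $a=1/(2\kappa)$.

In the restricted case let $\Theta_i=\sum_{j\ge c_iN_0}B_{N_0,j}$. Hoeffding's inequality bounds both tails by $e^{-2a^2N_0}$, so $N_0=O(\kappa^2L)$ suffices.

In the general case let $\Theta_i$ be the normalized primitive of $1+T_\nu(1+a^2-(t-c_i)^2)^2$, where $T_\nu$ is the Chebyshev polynomial. On $[0,1]$ this function is at most $2$ when $|t-c_i|\ge a$, and at least $(1+a)^{2\nu}/4$ when $|t-c_i|\le a/2$. Both tails are therefore at most $8a^{-1}(1+a)^{-2\nu}$, so $N_0=4\nu+1=O(\kappa L)$ suffices.

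Let $y_0<\dots<y_\kappa$ be the knots of $S$. Put $h_i=y_i-y_{i-1}$ and $R_i(s)=S(y_{i-1}+h_is)-S(y_{i-1})$, and define
$$P=\sum_ih_i\Theta_i,\qquad Q=\sum_iR_i\circ\Theta_i,\qquad N=dN_0.$$
Both polynomials increase from $0$ to $1$ and have degree at most $N$, and $P\in\mathcal M_{N_0}$. In the restricted case, $(R_i\circ\Theta_i)'$ is a nonnegative combination of the products $\Theta_i^j(1-\Theta_i)^{d-1-j}\Theta_i'$. Each factor has nonnegative Bernstein coefficients, and hence so does each product, at degree $N-1$. Thus $P,Q\in\mathcal M_N$ in both cases.

For $t\in[(i-1)/\kappa,i/\kappa]$ put $\bar x=y_{i-1}+h_i\Theta_i(t)$. By (9), $|P(t)-\bar x|\le\delta$. Since $0\le R_j'\le dR_j(1)$ and $\sum_jR_j(1)=1$, we also have $|Q(t)-S(\bar x)|\le d\delta$. Finally, $S$ is Lipschitz with constant $d/\gamma$. Therefore $|Q(t)-S(P(t))|\le2d\delta/\gamma=\varepsilon$. ∎

### Proof of Lemma 1

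**Restricted case.** Let $\tilde P$ have coefficients $\psi(x_i)$, so that $\tilde P\in\mathcal M_n$. Fix $t\in(0,1)$ and $x=P(t)$. Let $i_0$ be the last index with $x_{i_0}\le x$. Then
$$A:=\sum_{i>i_0}B_{n,i}(t)(x_i-x)=\sum_{i\le i_0}B_{n,i}(t)(x-x_i).$$
Define $t_\pm$ by $t_\pm/(1-t_\pm)=e^{\pm2\lambda}t/(1-t)$. Then $|t_\pm-t|\le\lambda/2$, and $B_{n,i}(t_\pm)=c_\pm e^{\pm2\lambda i}B_{n,i}(t)$ with $c_\pm>0$ independent of $i$. The slope bounds give
$$\tilde P(t_+)-\psi(x)\ge c_+A\bigl(e^{-\lambda}e^{2\lambda(i_0+1)}-e^{\lambda}e^{2\lambda i_0}\bigr)=0,$$
$$\tilde P(t_-)-\psi(x)\le c_-A\bigl(e^{\lambda}e^{-2\lambda(i_0+1)}-e^{-\lambda}e^{-2\lambda i_0}\bigr)=0.$$
Hence $\tilde P^{-1}(\psi(x))\in[t_-,t_+]$.

**General case.** We use four standard facts (Ahlfors and Bers 1960; Astala et al. 2009, Chapters 3 and 5). Let $\mu$ be measurable on $\mathbb C$ with $\|\mu\|_\infty<1$.

1. The equation $\bar\partial\Phi=\mu\,\partial\Phi$ has a unique quasiconformal solution $\Phi^\mu:\mathbb C\to\mathbb C$ that fixes $0$ and $1$.
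2. Every continuous $W^{1,2}_{\rm loc}$ solution is an entire function of $\Phi^\mu$.
3. For each $t$, the map $\zeta\mapsto\Phi^{\zeta\mu}(t)$ is holomorphic where $\|\zeta\mu\|_\infty<1$.
4. The maps $\Phi^\mu$ with $\|\mu\|_\infty\le1/2$ are uniformly bounded on compact sets.

By fact 4, there is an absolute constant $C_0\ge1$ with $|\Phi^\mu(t)-t|\le C_0$ on $[0,1]$ whenever $\|\mu\|_\infty\le1/2$. Apply the Schwarz lemma to $\zeta\mapsto\Phi^{\zeta\mu}(t)-t$ on $|\zeta|\le1/(2\|\mu\|_\infty)$. This improves the bound to
$$|\Phi^\mu(t)-t|\le2C_0\|\mu\|_\infty. \tag{10}$$

Extend $\psi$ by the identity outside $[0,1]$, and put $\Psi(w)=\psi(\operatorname{Re}w)+\mathrm i\operatorname{Im}w$. The locally Lipschitz map $\Psi\circ P$ solves the equation in fact 1 with
$$\mu(w)=\frac{\psi'(\operatorname{Re}P(w))-1}{\psi'(\operatorname{Re}P(w))+1}\cdot\frac{\overline{P'(w)}}{P'(w)},\qquad\|\mu\|_\infty\le\tanh(\lambda/2)\le\lambda/2.$$
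Write $\Phi=\Phi^\mu$. By fact 2, $\tilde P=\Psi\circ P\circ\Phi^{-1}$ is entire. It tends to infinity at infinity and takes each value at most $n$ times. It is therefore a polynomial of degree at most $n$.

Since $\mu(\bar w)=\overline{\mu(w)}$, uniqueness gives $\Phi(\bar w)=\overline{\Phi(w)}$. So $\Phi$ restricts to a homeomorphism of $\mathbb R$, which is increasing because it fixes $0$ and $1$. On $[0,1]$, the polynomial $\tilde P=\psi\circ P\circ\Phi^{-1}$ thus increases from $0$ to $1$, and $\tilde P\in\mathcal M_n$. Finally, $\tilde P^{-1}\circ\psi=\Phi\circ P^{-1}$, and (10) gives the claim. ∎

### Proof of Proposition 3

We need an explicit form of the classical entropy bound for analytic functions (Kolmogorov and Tikhomirov 1959). Write $\Omega_\tau=\{t\in\mathbb C:|t-1|<1-\tau\}$.

**Lemma 2.** *Let $0<\tau<\tau+\delta<1$, $B\ge1$ and $0<\beta\le1/2$ be rational. One can list $\exp\bigl(O(\ln(2/\delta)\ln^2(B/\beta))\bigr)$ rational piecewise polynomials with the following property. Every function that is holomorphic and bounded by $B$ on $\Omega_\tau$, and real on the real axis, is within $\beta$ of one of them on $[\tau+\delta,1]$.*

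*Proof.* Cover $[\tau+\delta,1]$ by $O(\ln(2/\delta))$ intervals $[\tau+2^a\delta,\tau+2^{a+1}\delta]$, truncating the last one at $1$. If $c$ is the midpoint of one of them, the disc $|t-c|<c-\tau$ lies in $\Omega_\tau$. The Taylor coefficients in the variable $(t-c)/(c-\tau)$ are therefore at most $B$ in modulus, and this variable is at most $1/3$ in modulus on the interval. Keep $O(\ln(B/\beta))$ terms, and round each coefficient to a multiple of $\beta/2$. List all possible outcomes. ∎

In the rest of this proof, "polynomial size" means $(nK/\eta)^{O(1)}$. Let $H$ be a multiple of $K$ of polynomial size with $H\ge Cn^4K/\eta$, where $C$ is a large absolute constant. Put
$$s_l=(l-\tfrac12)/H\quad(l=1,\dots,H),\qquad \beta=\ln\bigl(1+1/\lceil 50H/\eta\rceil\bigr).$$
By (1), the midpoint rule on a cell has relative error at most $16n^4K/H$. Hence
$$\frac1H\sum_{s_l\in I_k}p(s_l)\approx_{\eta/8}a_k(p)\qquad\text{for all }p\in\mathcal K. \tag{11}$$

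Let $\odot$ denote multiplication in the general case and addition in the restricted case. For both operations, $f\approx_a f'$ and $g\approx_{a'}g'$ imply $f\odot g\approx_{a+a'}f'\odot g'$.

**Step 1: a finite dictionary.** We construct a set $D$ of rational polynomials, of polynomial size, with the following property. For every $p=P'$ with $P\in\mathcal M_n$, some combination $\tilde p=f_1\odot\dots\odot f_e$ of $e\le n$ elements of $D$ lies in $\mathcal K$ and satisfies
$$a_k(\tilde p)\approx_{\eta/2}a_k(p),\qquad k=1,\dots,K. \tag{12}$$

*General case.* Suppose that $R=(t-r)R_1$ has degree at most $n$. By (1), the points of a cell $I$ within distance $1/(32n^2K)$ of $r$ carry at most half of $\int_I|R_1|$. Hence
$$\int_I|R_1|\le64n^2K\int_I|R|.$$
Moving one root by at most $1/H$ thus changes $\int_I|R|$ by a relative amount of at most $64n^2K/H$.

On $[0,1]$, write $p$ as a positive constant times factors $|t-r|^2$ with $r\in\mathbb C$ and factors $|t-r|$ with $r\in\mathbb R\setminus(0,1)$. This is possible because interior real roots have even multiplicity. If $|r|>H$, replace $|t-r|$ by the constant $|r|$, at a relative cost of $O(1/H)$. Otherwise, round the real and imaginary parts of $r$ to multiples of $1/H$. Finally, round the constant to a power of $e^\beta$. The result satisfies (12).

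The rounded roots satisfy $1/(2H)\le|s_l-r|\le H+2$. By (11) and (12), the logarithm of the constant is $O(n\ln H)$ in absolute value. Let $D$ contain all such constants and rounded factors.

*Restricted case.* Write $p=\sum_jc_jB_j$, where $B_j=B_{n-1,j}$, $c_j\ge0$ and $\sum_jc_j=n$. Put
$$\mu_j=\min_l\,p(s_l)/B_j(s_l),$$
and let $l(j)$ be the least minimizer. Since $B_{j+1}/B_j$ is increasing, $l(j)$ is nondecreasing in $j$. Let $\tilde c_j$ be $c_j+\beta\mu_j$ rounded up to a power of $e^\beta$, and put $\tilde p=\sum_j\tilde c_jB_j$.

At every $s_l$ we have $p\le\tilde p\le e^\beta(1+n\beta)p\le 2p$. With (11), this gives (12). It also gives
$$\tilde p(s_{l(j)})\le\frac2\beta\,\tilde c_jB_j(s_{l(j)}). \tag{13}$$
Moreover, $\beta(2H)^{-n}\le\tilde c_j\le2n$. Let $D$ contain all polynomials $cB_j$ in which $c$ is a power of $e^\beta$ in this range.

**Step 2: a sweep with few messages.** Pass the points $s_1,\dots,s_H$ from left to right, and insert the elements of $\tilde p$ one at a time as follows.

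- In the general case, insert the constant first. Insert each other factor when exactly the points to the left of $\operatorname{Re}r$ have been passed.
- In the restricted case, insert the terms in order of $j$, with $\tilde c_jB_j$ inserted just before $s_{l(j)}$ is passed.

Consider a moment when $l$ points have been passed. The *forward message* is the $\odot$-combination of the inserted elements, evaluated at $s_{l+1},\dots,s_H$. The *backward message* is the combination of the remaining elements, evaluated at $s_1,\dots,s_l$. An empty combination is the neutral vector: all ones for multiplication and all zeros for addition.

We claim that one can list a set $\mathcal N\subset\mathbb Q_{\ge0}^H$ of size $2^{O(\ln^3(nK/\eta))}$, independent of $p$, such that every message is $\approx_\beta$ to an element of $\mathcal N$ on its domain. Consider a forward message with $l<H$ and at least one inserted element. Put $\delta=1/(4nH)$ and $\tau=s_{l+1}-\delta$.

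In the general case, every inserted root has $\operatorname{Re}r\le l/H$. On $\Omega_\tau$ we therefore have $\operatorname{Re}(t-r)\ge1/(4H)$ and $|t-r|\le H+3$. The message equals $e^g$, where
$$g(t)=\ln c+\sum_r\operatorname{Log}(t-r).$$
Here $c$ is the inserted constant, and the sum runs over all roots of the inserted factors. The function $g$ is holomorphic on $\Omega_\tau$, real on the real axis, and bounded by $O(n\ln H)$.

In the restricted case, let $J$ be the last inserted index. The message equals $\tilde c_JB_J(t)g(t)$, where $g$ is a polynomial in $(1-t)/t$ of degree less than $n$, with positive coefficients and constant term $1$. So $g$ is at least $1$ and nonincreasing on $(0,1]$. Since $s_{l+1}\ge s_{l(J)}$, (13) gives $g(s_{l+1})\le2/\beta$. On $\Omega_\tau$,
$$\Bigl|\frac{1-t}t\Bigr|\le\frac{1-\tau}\tau\le\frac{1-s_{l+1}}{s_{l+1}}\cdot\frac{1+1/(2n)}{1-1/(2n)}.$$
Hence $|g|\le4g(s_{l+1})\le8/\beta$ on $\Omega_\tau$.

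Apply Lemma 2 for every $l$, with a rational accuracy between $\beta/4$ and $\beta/2$. For each listed function $\hat g$, put in $\mathcal N$ the values of $e^{\hat g}$ in the general case, and the values of $f\cdot\max(1,\hat g)$ for all $f\in D$ in the restricted case. Round the entries to rationals within a factor $e^{\beta/2}$, and set unused coordinates to $1$. The substitution $t\mapsto1-t$ gives the same estimates for backward messages, so we also add the reversed vectors. Adding the neutral vector proves the claim.

**Step 3: the graph.** A node of an auxiliary graph records:

- the number $l\le H$ of points passed;
- the number of elements inserted, which is at most $n$;
- in the general case, their total degree, which is at most $n-1$;
- two vectors $v,w\in\mathcal N$.

Initial nodes have all counters equal to zero and $v$ neutral. Terminal nodes have $l=H$ and $w$ neutral. An arc updates the counters and replaces $(v,w)$ by $(v',w')$ in one of two ways.

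- An *insertion* of $f\in D$ requires $v'\approx_{2\beta}v\odot f$ at $s_{l+1},\dots,s_H$, and $w\approx_{2\beta}f\odot w'$ at $s_1,\dots,s_l$.
- A *passage* of $s_{l+1}$ requires $v'\approx_{2\beta}v$ at $s_{l+2},\dots,s_H$, and $w\approx_{2\beta}w'$ at $s_1,\dots,s_l$. It emits $\pi_{l+1}=v(s_{l+1})\odot w'(s_{l+1})$, which is required to be positive.

By Step 2, the sweep of each $\tilde p$ from Step 1 is realized by a path: choose $v$ and $w$ to approximate the true messages.

Conversely, take any path, and let $\hat p$ be the combination of all the elements that it inserts. The path has at most $n+H$ arcs. By forward induction, $v$ approximates the true forward message with an error of at most $2\beta$ per preceding arc. By backward induction, $w$ approximates the true backward message with an error of at most $2\beta$ per following arc. Hence
$$\pi_l\approx_{2\beta(n+H)}\hat p(s_l),\qquad l=1,\dots,H. \tag{14}$$
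In particular $\hat p\ne0$. The choice of $D$, together with the degree counter in the general case, shows that $\hat p\in\mathcal K$.

Now add to each node a register, initially zero. At each passage, add $\pi_l/H$ to the register and round up to a power of $e^\beta$. After the last point of $I_k$, output the register as $\alpha_k$ and reset it. The nonzero entries of vectors in $\mathcal N$ have logarithms of polynomial size, so the register takes polynomially many values. Since $2\beta(n+H)+\beta H\le\eta/8$, (11) and (14) give
$$\alpha_k\approx_{\eta/4}a_k(\hat p).$$
This proves (b), and with (12) it proves (a).

Finally, add a source and a sink, and cut every path just after each of its first $K-1$ outputs. Replace the resulting subpaths by single arcs, keeping one witness subpath for each choice of endpoints and label. Graph search finds these arcs in time polynomial in the size of the auxiliary graph. The result has $K$ layers, and the witnesses recover $\hat p$. ∎

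### Proof of Proposition 4

**(a)** Follow the paths that Proposition 3(a) gives for $P$ and $Q$. Let $z_k$ be $Q(k/K)$ rounded down to a multiple of $K^{-2}$. Then (5) holds.

Let $y_k$ be $P(k/K)$ rounded down to $Y$. Rounding preserves each inequality $x\ge\xi_j$ and each inequality $x<\xi_j$. By the construction of $Y$, it moves a point $x$ by at most
$$\eta\max\bigl(\sigma,\min_j|x-\xi_j|\bigr).$$
Put $a=a_k(P')$. By (2), $a\ge\sigma$.

In the first case of (6), both ends of $P(I_k)$ are within $a$ of an observation. Both rounding errors therefore lie in $[0,\eta a]$, and
$$|y_k-y_{k-1}-\alpha_k|\le\eta a+|a-\alpha_k|\le4\eta\alpha_k.$$
In the second case $\sigma\le a\le\gamma_j$. Both rounding errors lie in $[0,\eta\gamma_j]$, and $|a-\alpha_k|\le2\eta\gamma_j$. So (6) holds in both cases.

If the $k$th arc predicts $g_j$, then $P^{-1}(\xi_j)\in I_k$. By (2), the error in (7) is at most $n^2/K+K^{-2}\le\varepsilon$.

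**(b)** Let $p,q\in\mathcal K$ be the polynomials that Proposition 3(b) gives for the two components of the path. Let $P_0$ and $Q_0$ be their primitives vanishing at $0$.

*The polynomial $Q$.* By (5), $\alpha_k'\le2$, so $|a_k(q)-(z_k-z_{k-1})|\le7/K^2$. Summing gives $|Q_0(k/K)-z_k|\le7/K$. Hence $Q=Q_0/Q_0(1)$ lies in $\mathcal M_n$ and satisfies
$$|Q(k/K)-z_k|\le14/K. \tag{15}$$

*Existence of a suitable $P$.* For $j\ge1$, let $k(j)$ be the index $k$ with $y_{k-1}<\xi_j\le y_k$. Define $t_j\in I_{k(j)}$ by
$$P_0(t_j)=P_0\Bigl(\frac{k-1}K\Bigr)+a_k(p)\,\frac{\xi_j-y_{k-1}}{y_k-y_{k-1}},\qquad k=k(j).$$
Put $t_0=0$. Since $y_{K-1}<1$, we have $t_M=1$.

We estimate $P_0(t_j)-P_0(t_{j-1})$ cell by cell. A cell in the first case of (6) has $a_k(p)=(1+O(\eta))(y_k-y_{k-1})$. It contributes $1+O(\eta)$ times the length of $[y_{k-1},y_k]\cap[\xi_{j-1},\xi_j]$. Every other contributing cell falls in the second case of (6), with this same $j$, and contributes $y_k-y_{k-1}+O(\eta\gamma_j)$. There are at most $K$ cells, so
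$$P_0(t_j)-P_0(t_{j-1})=(1+O(K\eta))\,\gamma_j.$$

Summing over $j$ gives $P_0(1)=1+O(K\eta)$. Let $\psi$ be the piecewise linear map that sends $P_0(t_j)/P_0(1)$ to $\xi_j$ for each $j$. Its slopes are $1+O(K\eta)$, and $K\eta=1/(C_1K)$. If $C_1$ is large enough, Lemma 1 applied to $P_0/P_0(1)$ gives $\tilde P\in\mathcal M_n$ with $|\tilde P^{-1}(\xi_j)-t_j|\le1/K$.

*Computing $P$.* Consider the linear constraints
$$P\Bigl(\frac{k(j)-3}K\Bigr)\le\xi_j\le P\Bigl(\frac{k(j)+2}K\Bigr),\qquad 0<j<M, \tag{16}$$
where we omit any inequality whose argument lies outside $[0,1]$. By (2), $\tilde P$ satisfies all of them with slack at least $\sigma$. In the restricted case, finding $P\in\mathcal M_n$ that satisfies (16) is therefore a feasible linear program, and $P'>0$ on $(0,1)$ holds automatically.

In the general case, consider the convex set of interior control points for which (16) holds and $P'\ge\sigma/4$ on $[0,1]$. This set lies in a ball of radius $2^{O(n)}$. It contains the cube of half-width $\sigma/(8n)$ about the control points of $(1-\sigma/2)\tilde P+\sigma t/2$.

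Given a candidate $P$, check (16). Then use real root isolation to find a rational $t\in[0,1]$ at which $P'$ is within $\sigma/8$ of its minimum. A violation of (16), or the inequality $P'(t)<\sigma/4$, gives a separating hyperplane. Otherwise $P'>0$ on $[0,1]$, and we accept the candidate. Since $\ln(1/\sigma)=O(n\ln K)$, the ellipsoid method accepts a rational candidate in polynomial time (Grötschel et al. 1988).

In both cases, (16) implies $|P^{-1}(\xi_j)-k(j)/K|\le3/K$. By (2) and (15),
$$|Q(P^{-1}(\xi_j))-g_j|\le\frac{3n^2+14}K\le\varepsilon\qquad\text{for }0<j<M.$$
For $j=0$ and $j=M$ the error is zero. ∎
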